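# Decision Making without Monotonicity: A Dichotomy for Smoothed Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the decision maker's problem $f$-$\Pi$, a fixed number of linear criteria are combined by a function $f$, which is minimized over the solutions of a combinatorial problem $\Pi$. Ackermann, Newman, Röglin and Vöcking solved this problem on randomly perturbed inputs for non-decreasing $f$ by generating the Pareto set. We drop monotonicity and classify all semialgebraic functions $f$ with rational coefficients, continuous or not. The only obstacle is a *trap*, which is essentially a local minimum that does not lie on a plateau.

If $f$ has no trap, then $f$-$\Pi$ can be solved exactly in expected polynomial time on perturbed inputs, for every $\Pi$ whose exact-weight version has a pseudopolynomial algorithm. If that algorithm is randomized, the error probability is exponentially small. If $f$ has a trap and Learning with Errors is hard, then no polynomial-time algorithm finds an optimal spanning tree, path or perfect matching in certain perturbed multigraphs, even with inverse polynomial probability. The algorithm replaces the Pareto set by a shortlist of polynomial size that also serves non-monotone decision makers.

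*Key words:* Decision Making, Multicriteria Optimization, Smoothed Analysis, Local Minima, Learning with Errors

## 1 Introduction

An instance of a problem $\Pi$ describes a family $\mathcal S$ of non-empty subsets of a set of $m$ edges, for example the spanning trees of a graph. Each edge $e$ carries a vector $c(e)\in\mathbb R^d$ of positive coefficients, where the number $d$ of criteria is fixed. The *value* of a solution $S\in\mathcal S$ is $c(S)=\sum_{e\in S}c(e)$. Let $X=(0,\infty)^d$. For a function $f:X\to\mathbb R$, the *decision maker's problem* $f$-$\Pi$ is to minimize $f(c(S))$.

This problem is NP-hard already for $d=2$ and $f=x^2+y^2$. Ackermann, Newman, Röglin and Vöcking [1] showed that the hardness disappears for every non-decreasing $f$ once the coefficients are slightly perturbed. In that case some optimal solution is Pareto optimal, and the Pareto set is small and can be generated.

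Many decision makers are not monotone. They want to balance two criteria, come close to a reference point, or keep a ratio within bounds. Their optimal solution may be dominated by exponentially many others, so the Pareto set is of no use to them. We ask for which objective functions a random perturbation makes exact decision making easy.

### 1.1 Previous Work

Smoothed analysis is due to Spielman and Teng [16]. For linear binary problems, Beier and Vöcking [3] proved that polynomial smoothed complexity is equivalent to the existence of a randomized pseudopolynomial algorithm. Röglin and Teng [15] strengthened this to expected polynomial time by considering several near-optimal solutions at once, an idea that we also use. They also bounded the smoothed number of Pareto optima for every fixed $d$, and their bound was improved in [12,8].

Kelner and Nikolova [11] gave a smoothed analysis of low-rank quasi-concave minimization, where the optimum lies on the convex hull. For coefficients encoded in unary, arbitrary functions $f$ can be handled by listing all attainable values [4]. We know of no earlier classification of objective functions in a smoothed model.

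The closest hardness result is due to Vafa and Vaikuntanathan [18]. They derived the hardness of random number partitioning from worst-case lattice assumptions. This corresponds to one particular objective, for which their bounds are sharper than ours. Our reduction uses the lossy mode of Learning with Errors [9]. The principle that lossiness prevents an algorithm from hitting a sparse set appears in the work of Zhandry [19].

Our algorithm relies on a continuous theorem of Furstenberg–Sárközy type. Such theorems go back at least to Bourgain [6], and our proof follows the positivity method of Kamae and Mendès France [10].

### 1.2 Our Results

We call a set or function *semialgebraic* if it, or its graph, is a Boolean combination of finitely many polynomial inequalities with rational coefficients. This class includes polynomials, quotients, roots, maxima and case distinctions, and hence also side constraints. We use the maximum norm and write $B(z,r)$ for the closed cube with center $z$ and radius $r$.

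**Definition 1** *Let $f_*(z)=\lim_{r\to0}\operatorname{ess\,inf}_{B(z,r)}f$. A point $z\in X$ is a* trap *if $f>f_*(z)$ almost everywhere in some neighborhood of $z$.*

For a non-constant polynomial, the traps are exactly the local minima in $X$. We prove the following dichotomy for semialgebraic $f$.

- If $f$ has a trap, then $f$-$\Pi$ is hard on perturbed multigraphs for SPANNING TREE, PATH and PERFECT MATCHING, assuming that Learning with Errors is hard (Theorem 2).
- If $f$ has no trap, then $f$-$\Pi$ can be solved in expected polynomial time on perturbed inputs whenever the exact version of $\Pi$ has a pseudopolynomial algorithm (Theorem 12). This condition on $\Pi$ is necessary (Proposition 13).

The table shows how close the two sides can be.

| No trap | Trap |
|---|---|
| $(x-1)^2-(y-1)^2$ | $(x-1)^2+(y-1)^2$ |
| $\lvert x-y\rvert+(x+y)/10$ | $\lvert x-y\rvert$ |
| $y+\lvert x-y^2\rvert^{1/4}$ | $\lvert x-y^2\rvert^{1/4}$ |
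| maximize $y$ subject to $x\le1$ | maximize $x$ subject to $x\le1$ |

The algorithm rests on a structural property of perturbed inputs. With high probability, wherever many solutions have almost the same value, every polynomial curve of bounded degree that starts there passes close to further solutions. A function without traps decreases along such a curve, so crowded regions need not be searched.

It therefore suffices to keep a constant number of solutions from each cell of a polynomially fine grid. Like the Pareto set, this shortlist serves a whole class of decision makers at once (Theorem 8). The degrees of our polynomial bounds depend on $f$, and we do not try to optimize them.

## 2 Objective Functions with Traps

### 2.1 Probabilistic Input Model and Tools

An input is *$\phi$-perturbed* if its $dm$ coefficients are independent, lie in $[0,\phi]$, and have densities bounded by $\phi$. An adversary chooses $\mathcal S$ and the densities, and the description of $\mathcal S$ has length polynomial in $m$. Algorithms know $\phi$ and read the coefficients bit by bit.

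In [1], the means are bounded by 1 instead of the supports being bounded. Our hard inputs belong to both models. Our algorithms carry over to the model of [1] with failure probability $p$ and running time $\mathrm{poly}(m,\phi,1/p)$. Indeed, all coefficients are at most $dm/p$ with probability at least $1-p$, and for $p\le1/2$ conditioning on this event at most doubles the densities.

The *exact version* of $\Pi$ asks, for non-negative integer edge weights and a target, whether some solution has exactly the target weight. It has a pseudopolynomial algorithm for spanning trees [2] and, by dynamic programming, for paths in acyclic graphs. It has a randomized one for perfect matchings [13].

We use the following standard facts. See [5] for (F1)–(F4) and [7] for (F5).

- **(F1)** A first-order formula built from polynomial inequalities is equivalent to a quantifier-free one, simultaneously over all real closed fields.
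- **(F2)** A semialgebraic set has measure zero if and only if its interior is empty. In that case it lies in the zero set of a non-zero integer polynomial. A semialgebraic function is continuous on a dense open semialgebraic set.
- **(F3)** For a positive semialgebraic function $h$ on $(0,1)$, there is an integer $K$ with $h(s)\ge s^K$ for all small $s$. If $h(s)\to0$ as $s\to0$, then $K$ can be chosen so that also $h(s)\le s^{1/K}$ for all small $s$.
- **(F4)** If $z$ lies in the closure of a semialgebraic set $O$, there is a smooth semialgebraic map $\beta$ on $(-1,1)$ with $\beta(0)=z$ and $\beta((0,1))\subseteq O$.
- **(F5)** If $g$ is a polynomial of degree $\Delta\ge1$ in $j$ variables and $T\ge1$, then $\operatorname{vol}\{y\in[0,T]^j:|g(y)|\le\tau\}\le C_gT^j\tau^{1/\Delta}$.

Facts (F3) and (F4) hold over every real closed field, with arbitrary coefficients from that field.

Replacing $f$ by $f/(1+|f|)$ changes neither the traps nor the order of the solutions, and it does not increase additive errors. We therefore assume that a semialgebraic $f$ is bounded. We write $\Omega\subseteq X$ for a dense open semialgebraic set on which it is continuous. Almost surely all solution values lie in $\Omega$. Moreover, $f_*(z)=\lim_{r\to0}\inf_{B(z,r)\cap\Omega}f$.

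### 2.2 A Hardness Result

Our assumption is the hardness of *Learning with Errors* (LWE) with polynomial modulus. Let $\kappa$ be the dimension, and let $q$ be the smallest prime above $\kappa^b$, where $b\ge1$ is any constant. Let $A\in\mathbb Z_q^{\kappa\times\mathrm{poly}(\kappa)}$ and the row vector $x\in\mathbb Z_q^\kappa$ be uniform. Let $\xi$ have independent rounded Gaussian entries of width $3\sqrt\kappa$. The assumption says that no randomized polynomial-time algorithm distinguishes $(A,\ xA+\xi\bmod q)$ from uniform with inverse polynomial advantage.

By Regev's theorem [14], such an algorithm would give polynomial-time quantum algorithms that approximate the lattice problems GapSVP and SIVP within a polynomial factor in the worst case.

**Theorem 2** *Let $f$ be semialgebraic with a trap, let $\delta>0$, and let $\Pi$ be* SPANNING TREE, PATH *in acyclic graphs, or* PERFECT MATCHING. *There is a family of $O(m^\delta)$-perturbed multigraphs, with all coefficients uniform on subintervals of $[0,1]$, that has the following property. Under the LWE assumption, no randomized polynomial-time algorithm finds a solution within $2^{-m^\delta}$ of the optimum with probability $m^{-O(1)}$.*

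Let $z$ be a trap and let $\theta=f_*(z)$. Choose an open cube $U\ni z$ with rational corners and closure in $X$ such that $f>\theta$ almost everywhere on $U$. Then $\theta=\inf_{U\cap\Omega}f$, so $\theta$ is definable over the rationals. Choose a rational $\rho\in(0,1/3]$ and a rational vector $a$ with
$$a+[0,4\rho]^d\subseteq U\qquad\text{and}\qquad z\in U':=a+(\rho,3\rho)^d .$$

We first show that the nearly optimal values form a thin set, but not an arbitrarily thin one.

**Lemma 3** *There are a non-constant integer polynomial $g$ and an integer $K$ such that, for all small $\eta>0$,*

*(i) $U'$ contains a cube of side $\eta^K$ on which $f\le\theta+\eta$;*

*(ii) every $y\in U\cap\Omega$ with $f(y)\le\theta+2\eta$ satisfies $|g(y)|\le\eta^{1/K}$.*

**PROOF.** The set $\{y\in U'\cap\Omega:f(y)<\theta+\eta\}$ is open and non-empty. The supremum of the side lengths of its cubes is thus a positive semialgebraic function of $\eta$, and (F3) gives (i).

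Let $Z_\eta$ be the closure of $\{y\in U\cap\Omega:f(y)\le\theta+2\eta\}$, and let $Z=\bigcap_{\eta>0}Z_\eta$. By continuity, $f\le\theta$ on $Z\cap U\cap\Omega$. Hence the semialgebraic set $Z$ has measure zero, and some non-zero integer polynomial $g$ vanishes on it. This polynomial is non-constant because $z\in Z$. The sets $Z_\eta$ are compact and nested, so $\max_{Z_\eta}|g|\to0$ as $\eta\to0$. Now (F3) gives (ii). □

**The inputs.** Let $\Delta=\deg g$, let $q$ be the smallest prime above $\kappa^{18d\Delta}$, and set
$$n=\kappa^2,\qquad L=n^{\max\{d+2,\lceil1/\delta\rceil\}},\qquad \ell=3\Delta\kappa,\qquad \tau=q^{-\ell},\qquad \eta=\tau^K,\qquad h=\rho/n .$$

The graph consists of $n$ bundles of two parallel edges and a last bundle of $L$ parallel edges. For spanning trees and paths, the bundles are arranged in series. For perfect matchings, they are vertex-disjoint. In each case a solution picks one edge from every bundle.

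An edge $e$ in one of the first $n$ bundles has $c(e)=a/n+h\,u_e$, with $u_e$ uniform in $[0,1)^d$. The vectors in the last bundle are uniform in $[0,3\rho]^d$. Thus $m=2n+L$ and $\phi=n/\rho=O(m^\delta)$. For large $\kappa$, all coefficients lie in $[0,1]$.

Let $P\subseteq a+[0,\rho]^d$ be the set of the $2^n$ partial sums over the first $n$ bundles. All solution values lie in $U$. Since $\eta=2^{-O(\kappa\log\kappa)}$, we have $2^{-m^\delta}\le2^{-n}\le\eta$ for large $\kappa$.

**Lemma 4** *With probability $1-2^{-\Omega(n)}$, the optimum is at most $\theta+\eta$.*

**PROOF.** Let $Y$ be the cube from Lemma 3(i). On the torus $(\mathbb R/h\mathbb Z)^d$, the $2^n$ partial sums are uniform and pairwise independent, since each of two distinct choices uses an edge that the other avoids.

For a fixed point of the torus, the number of translates $Y-p$ with $p\in P$ that cover it has mean
$$\mu=2^n(\eta^K/h)^d=2^{n-o(n)}$$
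and variance at most $\mu$. The point is therefore uncovered with probability at most $1/\mu$. By Markov's inequality, with probability at least $1-2/\mu$ half of the torus is covered, and then $\operatorname{vol}(Y-P)\ge h^d/2$.

We have $Y-P\subseteq[0,3\rho]^d$. So each edge of the last bundle independently falls into $Y-P$ with probability at least $(3n)^{-d}/2$. As $L\ge n^{d+2}$, all of them miss with probability $e^{-\Omega(n^2)}$. □

We now build the input from a matrix $H\in\{0,\dots,q-1\}^{d\ell\times2n}$. For each of the $2n$ edges $e$ and each criterion $j$, put
$$u_{e,j}=\sum_{i=1}^{\ell}H_{(j,i),e}\,q^{-i}+\tau\,w_{e,j},$$
with independent $w_{e,j}$ uniform in $[0,1)$. The last bundle is drawn as before. If $H$ is uniform, this gives exactly the distribution above.

Call $H$ *lossy* if $H\equiv GA+\Xi\pmod q$, where $G\in\mathbb Z_q^{d\ell\times\kappa}$, $A\in\mathbb Z_q^{\kappa\times2n}$, and all entries of $\Xi$ have absolute value at most $\kappa$.

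**Lemma 5** *For every lossy $H$, the probability that some solution satisfies $|g(c(S))|\le2\tau$ is $O(Lq^{-\kappa})$.*

**PROOF.** Let $\chi\in\{0,1\}^{2n}$ describe a choice in the first $n$ bundles. The integer vector $H\chi$ is determined by
$$A\chi\bmod q,\qquad \Xi\chi\in[-n\kappa,n\kappa]^{d\ell},\qquad \lfloor H\chi/q\rfloor\in\{0,\dots,n-1\}^{d\ell}.$$
For $\kappa\ge3$, it therefore takes at most $q^\kappa\kappa^{6d\ell}\le q^{2\kappa}$ values. The terms $w_{e,j}$ add at most $\tau$ to each coordinate of a partial sum. Hence $P$ lies within distance $\tau$ of a set $P_0$ of at most $q^{2\kappa}$ points that depends only on $H$.

The polynomial $g$ is Lipschitz on bounded sets. A solution as in the lemma thus yields a point $p\in P_0$ and an edge $e$ of the last bundle with $|g(p+c(e))|=O(\tau)$. By (F5), this has probability $O(\tau^{1/\Delta})=O(q^{-3\kappa})$ for each pair $(p,e)$. A union bound completes the proof. □

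**PROOF of Theorem 2.** Suppose that such an algorithm exists. Given $H$, we build the input and run the algorithm. We sample the real numbers to polynomially many bits, enough to answer all its queries correctly with probability $1-2^{-n}$ when $H$ is uniform. If it returns a solution $S$, we evaluate $g(c(S))$ up to an error of $\tau/2$. We accept if the result has absolute value at most $3\tau/2$.

Let $H$ be uniform. By Lemma 4, with probability $m^{-O(1)}-2^{-\Omega(n)}$ the algorithm returns a solution with $f(c(S))\le\theta+2\eta$. Lemma 3(ii) then gives $|g(c(S))|\le\tau$, and we accept.

Now let the rows of $H$ be LWE vectors with a common matrix $A$ and independent secrets. Then $H$ is lossy with probability $1-2^{-\Omega(\kappa)}$. By Lemma 5, we accept with negligible probability.

A hybrid argument over the $d\ell$ rows turns this test into a distinguisher for LWE with inverse polynomial advantage. □

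## 3 Objective Functions without Traps

### 3.1 Descending Functions

A *$D$-curve* is a polynomial map $\gamma:[0,1]\to\mathbb R^d$ of degree at most $D$ with $\gamma(0)=0$ and $\|\gamma(s)\|\le1$ for all $s$. Given $f$ and a set $\Omega\subseteq X$, we say that a cube $B'$ *beats* a cube $B$ if $f(y')\le f(y)$ for all $y'\in B'\cap\Omega$ and $y\in B\cap\Omega$. This relation passes to subcubes.

**Definition 6** *Let $D,N\ge1$. An arbitrary function $f$ is* $(D,N)$-descending on $\Omega$ *if the following holds for all $R\ge2$ and $z\in[1/R,R]^d$. There is a $D$-curve $\gamma$ such that $B(z+\gamma(s),R^{-N})$ beats $B(z,R^{-N})$ for all $s\in[1/R,1]$.*

Every non-decreasing function is $(1,2)$-descending on $X$, with $\gamma(s)=-(s,\dots,s)$. Straight lines do not suffice in general. The function $y+|x-y^2|^{1/4}$ initially increases along every ray that leaves a point of its valley.

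**Lemma 7** *Every semialgebraic function without traps is $(D,N)$-descending on $\Omega$ for some $D$ and $N$.*

**PROOF.** Let $E_D(z)$ be the following first-order statement: there is a $D$-curve $\gamma$ such that for every $\sigma\in(0,1]$ there is an $r>0$ for which $B(z+\gamma(s),r)$ beats $B(z,r)$ for all $s\in[\sigma,1]$. Clearly $E_D$ implies $E_{D+1}$.

*Step 1: every point satisfies some $E_D$.* Fix $z$ and let $\theta=f_*(z)$. Since $z$ is not a trap, (F2) shows that $z$ lies in the closure of the interior of $\{y\in\Omega:f(y)\le\theta\}$. This property is first-order, so it holds at all points over every real closed field containing $\mathbb R$. We argue over any such field.

If $z$ lies in the closure of the open set $\{y\in\Omega:f(y)<\theta\}$, let $O$ be that set. Otherwise $f\ge\theta$ on $\Omega$ near $z$, and we let $O$ be the interior of $\{y\in\Omega:f(y)\le\theta\}$. In both cases, for each $y\in O$ some cube around $y$ beats some cube around $z$. In the first case this follows from continuity at $y$ and the definition of $f_*$.

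Take $\beta$ from (F4). The supremum of the radii $r\le1$ for which $B(\beta(s),r)$ beats $B(z,r)$ is a positive semialgebraic function of $s$. By (F3), it is at least $s^K$ for small $s$.

Let $\gamma$ be the Taylor polynomial of $\beta-z$ of degree $K$. For small $s$ we have $\|\beta(s)-z-\gamma(s)\|\le s^K/4$, so $B(z+\gamma(s),s^K/4)$ beats $B(z,s^K/4)$. Rescaling the parameter $s$ gives $E_K(z)$.

*Step 2: one $D$ works for all points.* Otherwise every finite set of the statements $\neg E_D(z)$ is satisfied by some $z\in X$. By the compactness theorem of first-order logic, all of them hold at one point over some real closed extension of $\mathbb R$. This contradicts Step 1.

*Step 3: the radius is polynomial.* For $R\ge2$, let $\varepsilon(R)$ be the supremum of all $r\le1$ with the following property: every $z\in[1/R,R]^d$ has a $D$-curve $\gamma$ such that $B(z+\gamma(s),r)$ beats $B(z,r)$ for all $s\in[1/R,1]$.

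If $\gamma$ and $r$ work for $z$, then $\gamma$ and $r/2$ work for all points of $B(z,r/2)$. Since $[1/R,R]^d$ is compact, Step 2 gives $\varepsilon(R)>0$. The function $\varepsilon$ is semialgebraic and non-increasing. By (F3), there is an $N$ with $\varepsilon(R)>R^{-N}$ for all $R\ge2$. □

### 3.2 Generating a Shortlist

**Theorem 8** *Fix $d$, $D$ and $N$, and let the exact version of $\Pi$ have a possibly randomized pseudopolynomial algorithm. On $\phi$-perturbed inputs, a set $\mathcal L$ of solutions with the following property can be computed in time $\mathrm{poly}(m,\phi,1/p)$. With probability at least $1-p$, it contains an optimal solution simultaneously for every function that is $(D,N)$-descending on a set containing all solution values.*

The functions need not be semialgebraic, and they may be chosen after the input is known. For instance, if $S$ is Pareto optimal, the indicator function of $\{y:y\not\le c(S)\}$ is non-decreasing, and almost surely $S$ is its only minimizer. So for $(D,N)=(1,2)$ the set $\mathcal L$ contains the whole Pareto set.

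The construction has two parameters, an integer $R\ge2m\phi$ and a constant integer $t$. Put $r=R^{-N}/6$ and $k=2^t$. Round every coefficient down to a multiple of the largest power of two that is at most $r/m$.

The *class* of a solution is the sum $z$ of its rounded vectors. Its true value lies in $B(z,r)$. A class is *occupied* if it contains a solution and *crowded* if it contains at least $k$ solutions. The shortlist $\mathcal L_R$ consists of $k$ arbitrary solutions from each crowded class and all solutions from the other classes.

To compute $\mathcal L_R$, we encode the $d$ rounded criteria as digits of one integer weight. Two further digits count how many edges a solution takes from a set of required edges and from a set of forbidden edges. The exact algorithm then decides whether a partial solution extends to a solution of a given class. Backtracking lists up to $k$ solutions of a class with $O(km)$ calls. The total time is $O(kR^{a})$, where the exponent $a$ does not depend on $t$.

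The analysis has a single failure event, which does not refer to $f$. We call $z\in[0,m\phi]^d$ a *cliff* if at least $k$ solutions have their values in $B(z,r)$ and one of the following holds:

- some coordinate of $z$ is smaller than $1/R$;
- for some $D$-curve $\gamma$, none of the cubes $B(z+\gamma(s),4r)$ with $s\in[1/R,1]$ contains a solution value.

**Lemma 9** *There is an $\alpha\in(0,1)$, depending only on $D$, such that a cliff exists with probability at most*
$$C\,(m\phi)^{3dt}\,r^{-d(D+1)}\,R^{-\alpha t},$$
*where $C$ depends only on $d$, $D$ and $t$.*

We prove this lemma in Section 3.3. Let $R_0=\lceil2m\phi\rceil^{\lceil6d/\alpha\rceil}$. For $R\ge R_0$ we have $(m\phi)^{3dt}\le R^{\alpha t/2}$. Hence, for every constant $j$, we can choose $t$ so that
$$\Pr[\text{a cliff exists}]=O(R^{-j})\qquad\text{for all }R\ge R_0. \tag{1}$$

**PROOF of Theorem 8.** By (1), some $R=\mathrm{poly}(m,\phi,1/p)$ makes the probability of a cliff at most $p/2$. If the exact algorithm is randomized, we repeat its calls so that all of them are correct with probability $1-p/2$. Assume that there is no cliff, and let $f$ be as in the theorem. We claim:

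$(\ast)$ For every crowded class $z$ there is an occupied class $z'$ such that $B(z',r)$ beats $B(z,r)$.

Since $z$ is not a cliff, it lies in $[1/R,R]^d$. Let $\gamma$ be the curve that Definition 6 provides for $z$. Again because $z$ is not a cliff, some solution has its value in $B(z+\gamma(s),4r)$ for some $s\in[1/R,1]$. Its class $z'$ satisfies $B(z',r)\subseteq B(z+\gamma(s),6r)$. As $6r=R^{-N}$, this proves $(\ast)$.

Property $(\ast)$ by itself implies that $\mathcal L_R$ contains an optimal solution. Take any optimal solution. If its class $z$ is not crowded, it belongs to $\mathcal L_R$. Otherwise every listed solution of the class $z'$ is at least as good. □

### 3.3 Estimating the Probability of a Cliff

We first show that a set is small if it avoids its own translates along a curve. The bound must decay polynomially, and it must be uniform over all curves.

**Lemma 10** *For every $D$ there is an $\alpha\in(0,1)$ such that*
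$$\int_0^1s^{\alpha-1}\cos P(s)\,ds\ge0$$
*for every real polynomial $P$ of degree at most $D$ with $P(0)=0$.*

**PROOF.** Write $P(s)=\sum_{j=1}^Da_js^j$ and $\lambda(s)=\sum_j|a_j|s^j$. If $\lambda(1)\le1$, then $\cos P\ge1/2$ on $[0,1]$, and we are done.

Suppose that $\lambda(1)\ge1$. At every point of $[0,1]$, one of $P',\dots,P^{(D)}$ has absolute value $\Omega_D(\lambda(1))$, by Taylor expansion at that point. So every interval $J\subseteq[0,1]$ splits into $O_D(1)$ intervals, on each of which $P'$ is monotone and one fixed derivative obeys this bound. Van der Corput's lemma [17, Ch. VIII] bounds the integral over such a piece by $O_D(\lambda(1)^{-1/j})$, where $j$ is the order of that derivative. Hence
$$\Big|\int_J\cos P\Big|\le C_D\,\lambda(1)^{-1/D}. \tag{2}$$

Let $s_0$ satisfy $\lambda(s_0)=1$, and let $F(u)=\int_{s_0}^u\cos P$. For $u\in[s_0,1]$ we have $\lambda(u)\ge u/s_0$. Applying (2) to $s\mapsto P(us)$ gives $|F(u)|\le C_D\,u\,(s_0/u)^{1/D}$. For $\alpha\le1/(2D)$, integration by parts yields
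$$\Big|\int_{s_0}^1s^{\alpha-1}\cos P(s)\,ds\Big|\le|F(1)|+\int_{s_0}^1s^{\alpha-2}|F(s)|\,ds\le C_D(1+2D)\,s_0^\alpha .$$

On $[0,s_0]$ we have $\cos P\ge1/2$, so this interval contributes at least $s_0^\alpha/(2\alpha)$. That contribution dominates if $\alpha$ is small enough in terms of $D$. □

**Lemma 11** *Let $\gamma$ be a $D$-curve, let $T\ge1$, and let $V\subseteq[0,T]^d$ be measurable. If $V\cap(V+\gamma(s))=\emptyset$ for all $s\in[1/R,1]$, then*
$$\operatorname{vol}V\le8(\pi dT)^dR^{-\alpha}.$$

**PROOF.** Consider
$$\Phi=\int_0^1\alpha s^{\alpha-1}\operatorname{vol}\big(V\cap(V+\gamma(s))\big)\,ds .$$
Only $s<1/R$ contributes, so $\Phi\le R^{-\alpha}\operatorname{vol}V$.

Let $\psi(\xi)=\int_Ve^{-i\xi\cdot v}\,dv$. By Plancherel's theorem,
$$\Phi=(2\pi)^{-d}\int_{\mathbb R^d}|\psi(\xi)|^2\left(\int_0^1\alpha s^{\alpha-1}\cos(\xi\cdot\gamma(s))\,ds\right)d\xi .$$
By Lemma 10, the inner integral is non-negative for every $\xi$. For $\|\xi\|\le1/(dT)$ it is at least $1/2$, and $|\psi(\xi)|\ge\frac12\operatorname{vol}V$. Keeping only these $\xi$ gives $\Phi\ge(\operatorname{vol}V)^2/\big(8(\pi dT)^d\big)$. Comparing the two bounds on $\Phi$ proves the lemma. □

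**PROOF of Lemma 9.** Suppose first that a cliff has a coordinate $j$ below $1/R$. Its $2^t$ solutions together use at least $t$ edges, and each of these edges has $c_j(e)\le2/R$. This has probability at most $d(2m\phi/R)^t$.

For cliffs of the second kind, we discretize $z$ and $\gamma$. The $D$-curves form the unit ball of a normed space of dimension $dD$, so they have an $r$-net of size at most $(3/r)^{dD}$. The grid of spacing $r$ in $[0,m\phi]^d$ has at most $(2m\phi/r)^d$ points. A cliff yields a grid point $z_0$ and a net curve $\gamma_0$ such that $B(z_0,2r)$ contains the values of $2^t$ solutions, while the set
$$W=\bigcup_{s\in[1/R,1]}B(z_0+\gamma_0(s),2r)$$
contains no solution value.

A linear subspace of dimension $j$ contains at most $2^j$ vectors with entries in $\{0,1\}$. Hence $t$ of these solutions have linearly independent incidence vectors. There is thus a set $I$ of $t$ edges on which their patterns form the rows $M_1,\dots,M_t$ of a non-singular 0/1-matrix $M$. There are at most $m^t2^{t^2}$ choices for $(I,M)$.

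Fix $z_0$, $\gamma_0$, $I$ and $M$, and condition on all coefficients outside $I$. Define
$$Q_i=\{c(S\setminus I):S\in\mathcal S\text{ has pattern }M_i\text{ on }I\},\qquad u_i=\sum_{e\in I}M_{ie}\,c(e).$$
The finite sets $Q_i$ are now fixed, and the solutions with pattern $M_i$ have the values $u_i+Q_i$. Our event therefore implies, for every $i$, that $u_i$ lies in the fixed set
$$V_i=\{u\in[0,t\phi]^d:\ u+Q_i\text{ meets }B(z_0,2r)\text{ and avoids }W\}.$$

If $u\in V_i$ and $s\in[1/R,1]$, then $u+\gamma_0(s)+Q_i$ meets $W$, so $u+\gamma_0(s)\notin V_i$. Lemma 11 gives $\operatorname{vol}V_i\le8(\pi dt\phi)^dR^{-\alpha}$.

Since $|\det M|\ge1$, the joint density of $(u_1,\dots,u_t)$ is at most $\phi^{dt}$. The event thus has probability at most
$$\big(8(\pi dt)^d\phi^{2d}R^{-\alpha}\big)^t.$$
Summing over $z_0$, $\gamma_0$, $I$ and $M$ proves the lemma. □

### 3.4 Solving the Decision Maker's Problem

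For semialgebraic functions, property $(\ast)$ can be tested. The algorithm can therefore recognize when its shortlist is sufficient.

**Theorem 12** *Let $f$ be semialgebraic without traps, and let the exact version of $\Pi$ have a pseudopolynomial algorithm. Then $f$-$\Pi$ can be solved on $\phi$-perturbed inputs in expected time $\mathrm{poly}(m,\phi)$. The output is optimal with probability 1 if the exact algorithm is deterministic, and with probability at least $1-2^{-m}$ if it is randomized.*

**PROOF.** Take $D$ and $N$ from Lemma 7. For $R=R_0,2R_0,4R_0,\dots$, compute $\mathcal L_R$ and test $(\ast)$. In the first round in which the test succeeds, return the best solution in $\mathcal L_R$. Almost surely all solution values lie in $\Omega$, and then this solution is optimal by the proof of Theorem 8.

By (F1), the statement that $B(z',r)$ beats $B(z,r)$ is a fixed quantifier-free formula in the rational numbers $z$, $z'$ and $r$. A round thus takes time $O(R^b)$, with an exponent $b$ that does not depend on $t$. We choose $t$ so that (1) holds with $j=2b+1$.

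A round without a cliff is the last one. Hence the total time $\Lambda$ of all rounds satisfies
$$\mathbf E[\Lambda^2]=O\Big(R_0^{2b}+\sum_{i\ge0}(2^{i+1}R_0)^{2b}(2^iR_0)^{-j}\Big)=O(R_0^{2b}).$$

If the exact algorithm is randomized, we cut off each round at its time bound and repeat the calls so that round $R$ errs with probability at most $2^{-m}R^{-j}$. The estimate is unaffected, and the total error probability is at most $2^{-m}$.

It remains to compare the listed solutions. By (F1), whether $f(y)\le f(y')$ is determined by the signs of finitely many fixed non-zero polynomials in $(y,y')$. We read bits until all these signs are certain.

Two distinct solutions have linearly independent incidence vectors, so $(c(S),c(S'))$ has density at most $\phi^{2d}$. By (F5) and a union bound over all pairs, the probability that some comparison needs more than $i$ bits per coefficient is at most $4^m\,\mathrm{poly}(m,\phi)\,2^{-\Omega(i)}$. The largest cost of a comparison therefore has a polynomially bounded second moment. There are at most $\Lambda$ comparisons, and the Cauchy–Schwarz inequality bounds their expected total cost. □

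Finally, the condition on $\Pi$ cannot be weakened. The argument follows the converse direction in [3].

**Proposition 13** *The function $f(x,y)=|x-1|+y$ has no trap. If $f$-$\Pi$ can be solved on $\phi$-perturbed inputs in expected time $\mathrm{poly}(m,\phi)$ with probability at least $2/3$, then the exact version of $\Pi$ has a randomized pseudopolynomial algorithm.*

**PROOF.** Decreasing $y$ always decreases $f$, so there is no trap. Let $w_e$ be the weights and $T$ the target. We may assume that $T\ge1$, by passing to the weights $(m+1)w_e+1$ and trying the targets $(m+1)T+i$ for $i=1,\dots,m$.

Set $c(e)=(w_e/T,0)$ and add independent noise, uniform in $[0,1/(4mT)]$, to both coordinates. This input is $\phi$-perturbed for a pseudopolynomial $\phi$. Solutions of weight $T$ have $f\le1/(2T)$, and all other solutions have $f\ge3/(4T)$. So an optimal solution has weight $T$ whenever any solution does. Stopping the algorithm after ten times its expected time bound gives the claim. □

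## 4 Conclusions

For a fixed number of criteria and semialgebraic objective functions, and assuming that LWE is hard, the smoothed complexity of decision making is governed by a local property of the objective. A single trap makes the problem hard for spanning trees, paths and perfect matchings. Without traps, a pseudopolynomial algorithm for the exact version yields expected polynomial time. Monotonicity is one way of having no traps, and the Pareto set is one part of a larger shortlist that can still be generated efficiently.

Two questions remain open. Theorem 8 gives a sufficient condition for functions that are not semialgebraic, but we have no matching necessary condition for them. Also, the exponents in Theorem 12 come from a compactness argument. It would be interesting to determine how they depend on the shape of the valleys of $f$.
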